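# The Price of Model Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model aggregation (MA) approach of Mao, Wang and Wu applies a risk measure to the supremum of an uncertainty set in increasing convex order. For coherent risk measures the result is at least the worst-case risk (WR), and we ask how much larger it can be. We call the supremum of the ratio the price of model aggregation. Over convex uncertainty sets, we determine the price of every spectral risk measure that is finite on $L^1$, both for nonnegative losses and for real-valued losses measured from their smallest mean. For power-distorted risk measures and nonnegative losses, the price increases with risk aversion to $1.3414\ldots$, the Hill–Kertz constant of optimal stopping. For the Gini mean difference and models with a common mean, it is $2\theta^2=1.4803\ldots$, where $\theta\tan\theta=1$. For a coherent risk measure with Lipschitz constant $K$ and nonnegative losses, the price is at most $1+\log K$, and this bound is optimal. The same constants are sharp guarantees for MA robust optimization.

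## 1 Introduction

A risk manager who holds several models of a loss usually has to report a single number. Given a set $\mathcal F$ of loss distributions and a risk measure $\rho$, Mao, Wang and Wu (2022), henceforth MWW, compare two prudent choices.

(i) The *worst-case risk* (WR) approach reports $\sup_{F\in\mathcal F}\rho(F)$.

(ii) The *model aggregation* (MA) approach forms the least distribution $\bigvee\mathcal F$ that dominates $\mathcal F$ in increasing convex order, and reports $\rho(\bigvee\mathcal F)$.

The second approach delivers one robust model that serves all risk measures, at the cost of extra conservatism. MWW identify when this cost vanishes. Under translation invariance, positive homogeneity and lower semicontinuity, only Expected Shortfall (ES) makes the two values agree on all convex polytopes. For other risk measures, a user needs to know the size of the cost. We study four questions.

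- **Q1.** What does the robust model reveal about the worst-case risk of the set that produced it?
- **Q2.** For a given risk measure, what is the supremum of the ratio of MA to WR?
- **Q3.** Does this ratio stay bounded as risk aversion grows?
- **Q4.** How much can be lost by optimizing the MA value when the objective is the WR value?

After the preliminaries in Section 2, we answer Q1 in Section 3 by finding a least convex set behind each robust model. Section 4 contains the main result. For every spectral risk measure, a single randomization of the confidence level recovers the same fraction of the MA value for all robust models, and no larger fraction can be guaranteed. This answers Q2. Section 5 evaluates the constants for the power-distorted risk measures used in the portfolio study of MWW. With nonnegative losses and a convex set, MA exceeds WR by less than $34.2\%$ at every degree of risk aversion. Section 6 gives the optimal bound for general coherent risk measures and treats optimization. These two sections answer Q3 and Q4. Proofs are collected in the appendices.

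The increasing convex lattice is studied by Kertz and Rösler (2000). Zhu and Fukushima (2009) proved the minimax identity for ES that MWW extend. Later work of Chambers et al. (2024) and Kupper and Zapata (2024) describes functionals that commute exactly with suprema. Another line of work computes WR for specified sets; see Li (2018) and Gao et al. (2026). To our knowledge, the gap between MA and WR has so far been evaluated only for particular uncertainty sets.

We borrow three ideas. Two-point minorants appear in the ES characterization of MWW. Choosing quantile levels so that one guarantee holds for all distributions is a method from prophet inequalities; see Correa et al. (2021), who build on Hill and Kertz (1982) and Kertz (1986). Bounding tail integrals through the risk of Bernoulli losses is the classical Marcinkiewicz bound; see Fröhlich and Williamson (2024) for its use with risk measures.

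## 2 Preliminaries and standing notation

Let $\mathcal M_1$ be the set of distributions on $\mathbb R$ with finite mean, identified with their cdfs. We write $\mathfrak m(F)$ for the mean, $F^{-1}$ for the left quantile function, $\delta_x$ for a point mass, $W_1$ for the 1-Wasserstein metric, and $\Delta_n$ for the standard simplex. Convex combinations of distributions are mixtures. "Increasing" and "decreasing" are meant in the weak sense.

### 2.1 Stochastic order and uncertainty sets

For $F\in\mathcal M_1$, put
$$\pi_F(x)=\int (y-x)_+\,\mathrm dF(y),\qquad T_F(p)=\int_0^pF^{-1}(1-s)\,\mathrm ds=p\,\mathrm{ES}_{1-p}(F).$$
The functions $T_F$ are exactly the continuous concave functions on $[0,1]$ that vanish at $0$. The increasing convex order $F\preceq_2G$ is equivalent to $\pi_F\le\pi_G$, and also to $T_F\le T_G$. It is preserved by mixing. A nonempty set $\mathcal F$ that is bounded from above has a supremum $\bigvee\mathcal F$, and $\pi_{\bigvee\mathcal F}=\sup_{F\in\mathcal F}\pi_F$ (MWW, Proposition 1).

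By an *uncertainty set* we mean a nonempty set $\mathcal F\subseteq\mathcal M_1$ that is bounded from above and satisfies
$$\lim_{x\to-\infty}\ \sup_{F\in\mathcal F}\int(x-y)_+\,\mathrm dF(y)=0.$$
Examples are convex polytopes, mean-variance sets, and Wasserstein balls of order greater than one. The displayed condition is automatic for nonnegative losses. Theorem 1(a) and (b) of MWW state that every convex uncertainty set satisfies
$$T_{\bigvee\mathcal F}(p)=\sup_{F\in\mathcal F}T_F(p),\qquad p\in(0,1].\tag{1}$$

### 2.2 Risk measures

All risk measures are real-valued on $\mathcal M_1$. A *spectral* risk measure is given by a finite measure $\nu$ on $(0,1]$ with $\int p\,\nu(\mathrm dp)=1$. Set
$$\gamma(s)=\nu((s,1]),\qquad g(s)=\int_0^s\gamma(u)\,\mathrm du,\qquad M(t)=\int_{(0,t]}p\,\nu(\mathrm dp)=g(t)-t\gamma(t).$$
Note that $\gamma(1)=0$. The risk measure is
$$\begin{aligned}\rho_g(F)&=\int T_F\,\mathrm d\nu=\int_0^1F^{-1}(1-s)\gamma(s)\,\mathrm ds\\&=\int_0^\infty g(1-F(x))\,\mathrm dx-\int_{-\infty}^0\big(1-g(1-F(x))\big)\,\mathrm dx.\end{aligned}\tag{2}$$
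Since $g$ is concave, $\rho_g$ is concave under mixing. Let $S$ be the support of $\nu$ in $[0,1]$ and let $b=\max S$. We write $g^{-1}$ for the inverse of the bijection $g:[0,b]\to[0,1]$.

Every law-invariant *coherent* risk measure on $\mathcal M_1$ has a representation
$$\rho=\sup_{g\in\mathcal G}\rho_g,\qquad K:=\sup_{g\in\mathcal G}g'(0)<\infty;\tag{3}$$
see Kusuoka (2001) and Shapiro (2013). Hence $\rho$ is $\preceq_2$-consistent, dominates $\mathfrak m$, and is $K$-Lipschitz for $W_1$. With $\phi(p)=\rho(p\delta_1+(1-p)\delta_0)=\sup_{g\in\mathcal G}g(p)$, we have $K=\lim_{p\downarrow0}\phi(p)/p$. Finally, write
$$\rho^{\rm WR}(\mathcal F)=\sup_{F\in\mathcal F}\rho(F),\qquad\rho^{\rm MA}(\mathcal F)=\rho\Big(\bigvee\mathcal F\Big).$$

## 3 Introducing the price of model aggregation

Adding a constant to the loss shifts both robust values, so their ratio needs an origin. We use two classes of models:
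$$\mathcal D_+=\{F\in\mathcal M_1:F\text{ is supported in }[0,\infty)\},\qquad\mathcal D_{\mathfrak m}=\{F\in\mathcal M_1:\mathfrak m(F)\ge0\}.$$
The symbol $\mathcal D$ stands for either class. Both are closed under mixtures and suprema.

**Definition 1.** The *price of model aggregation* of $\rho$ on $\mathcal D$ is the infimum of the constants $\kappa\ge1$ such that $\rho^{\rm MA}(\mathcal F)\le\kappa\rho^{\rm WR}(\mathcal F)$ for all convex uncertainty sets $\mathcal F\subseteq\mathcal D$. We denote it by $\kappa_+(\rho)$ on $\mathcal D_+$ and by $\kappa_{\mathfrak m}(\rho)$ on $\mathcal D_{\mathfrak m}$.

The first price compares total capital, and the second compares risk loadings. Indeed, by translation, *every* convex uncertainty set satisfies
$$\rho^{\rm MA}(\mathcal F)-m\le\kappa_{\mathfrak m}(\rho)\big(\rho^{\rm WR}(\mathcal F)-m\big),\qquad m=\inf_{F\in\mathcal F}\mathfrak m(F).\tag{4}$$

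For $t\ge0$, let $B(1,t)=\delta_t$, and for $p\in(0,1)$ let
$$B(p,t)=\begin{cases}p\,\delta_{t/p}+(1-p)\,\delta_0&\text{on }\mathcal D_+,\\ p\,\delta_{t/p}+(1-p)\,\delta_{-t/(1-p)}&\text{on }\mathcal D_{\mathfrak m}.\end{cases}$$
This is the least $F\in\mathcal D$ with $T_F(p)\ge t$. For $G\in\mathcal D$ and a probability measure $\lambda$ on $(0,1]$, define
$$\mathcal B(G)=\operatorname{conv}\{B(p,T_G(p)):p\in(0,1]\},\qquad H_\lambda(G)=\int B(p,T_G(p))\,\lambda(\mathrm dp).$$

**Theorem 1.** *Let $G\in\mathcal D$. Then $\bigvee\mathcal B(G)=G$. If $\rho$ is coherent and $\mathcal F\subseteq\mathcal D$ is a convex uncertainty set with $\bigvee\mathcal F=G$, then*
$$\sup_\lambda\rho(H_\lambda(G))=\rho^{\rm WR}(\mathcal B(G))\le\rho^{\rm WR}(\mathcal F)\le\rho(G).$$

The upper bound is attained by $\{G\}$. On $\mathcal D_+$, or when $\mathfrak m(G)=0$, the set $\mathcal B(G)$ is itself an uncertainty set. It then attains the lower bound for all coherent risk measures simultaneously.

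## 4 The price of spectral risk measures

Fix a spectral risk measure. For a probability measure $\lambda$ on $(0,1]$ with quantile function $q$, put
$$L(\tau)=\int_0^\tau q(u)\,\mathrm du,\qquad R(\tau)=\begin{cases}1&\text{on }\mathcal D_+,\\ \tau+\int_\tau^1q(u)\,\mathrm du&\text{on }\mathcal D_{\mathfrak m},\end{cases}$$
and
$$w(\tau)=\nu\big((L(\tau),R(\tau)]\big)=\gamma(L(\tau))-\gamma(R(\tau)).$$

**Definition 2.** The measure $\lambda$ *balances* $\rho_g$ with constant $\kappa\in(0,\infty)$ if $\lambda(S)=1$ and
$$\kappa\int_0^1\mathbf 1_{\{q(\tau)\le p\}}\,w(\tau)\,\mathrm d\tau=\nu((0,p]),\qquad p\in(0,1].\tag{5}$$

Equation (5) involves neither an uncertainty set nor a loss distribution. The next theorem shows that it is solvable for exactly one constant, which is the price.

**Theorem 2.** *Let $\rho=\rho_g$ be spectral.*

(a) *A balancing measure exists on each of $\mathcal D_+$ and $\mathcal D_{\mathfrak m}$.*

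(b) *If $\lambda$ balances $\rho$ on $\mathcal D$ with constant $\kappa$, then*
$$\rho(G)=\kappa\,\rho(H_\lambda(G))\qquad\text{for all }G\in\mathcal D,\tag{6}$$
*and $\kappa$ is the price of $\rho$ on $\mathcal D$. The price is approached by convex polytopes whose vertices have at most two atoms. If $\mathcal D=\mathcal D_{\mathfrak m}$ and $\nu(\{1\})=0$, these vertices can be chosen with mean zero.*

(c) *The price $\kappa_+(\rho)$ is the unique solution $\kappa\ge1$ of*
$$g^{-1}\Big(\frac1\kappa\Big)+\int_0^1g^{-1}\Big(\frac{M(t)}\kappa\Big)\frac{\mathrm dt}{t^2}=1.\tag{7}$$
*It equals one if and only if $\rho=\mathrm{ES}_\alpha$ for some $\alpha\in[0,1)$.*

Within the spectral class, the last statement is the counterpart of the ES characterization of MWW. Equation (7) measures the cost of departing from ES.

**Example 1.** Let $\rho=\beta\,\mathrm{ES}_{1-p}+(1-\beta)\mathfrak m$ with $\beta,p\in(0,1)$, and take $\lambda=z\delta_p+(1-z)\delta_1$. The atom at $1$ in (5) requires $\kappa(1-z)=1-\beta$. The atom at $p$ requires $\kappa z(\beta/p+1-\beta)=\beta/p$ on $\mathcal D_+$, and $\kappa z=1$ on $\mathcal D_{\mathfrak m}$. Therefore
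$$\kappa_+(\rho)=1-\beta+\frac{\beta}{\beta+(1-\beta)p},\qquad\kappa_{\mathfrak m}(\rho)=2-\beta.$$

## 5 Power-distorted risk measures and optimal stopping

### 5.1 Power-distorted risk measures

The risk measure $\mathrm{PD}_k$ has $g(s)=1-(1-s)^k$, and a larger $k$ means greater risk aversion. The *Hill–Kertz constant* $\kappa_{\rm HK}\approx1.34149$ is defined by
$$\int_0^1\frac{\mathrm dy}{\kappa_{\rm HK}-1+y-y\log y}=1.$$
It is the best constant in the prophet inequality for i.i.d. nonnegative random variables (Hill and Kertz, 1982; Kertz, 1986; Correa et al., 2021).

**Theorem 3.** *Let $k>1$.*

(a) *The price $\kappa_+(\mathrm{PD}_k)$ is strictly increasing in $k$ and converges to $\kappa_{\rm HK}$ as $k\to\infty$.*

(b) *We have $\kappa_+(\mathrm{PD}_k)\le\kappa_{\mathfrak m}(\mathrm{PD}_k)\le\frac k{k-1}\kappa_+(\mathrm{PD}_k)$. Hence $\kappa_{\mathfrak m}(\mathrm{PD}_k)\to\kappa_{\rm HK}$ as well.*

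(c) *Let $\vartheta,\theta\in(0,\pi/2)$ solve $\vartheta\sin\vartheta=1$ and $\theta\tan\theta=1$. Then*
$$\kappa_+(\mathrm{PD}_2)=\vartheta^2=1.2413\ldots,\qquad\kappa_{\mathfrak m}(\mathrm{PD}_2)=2\theta^2=1.4803\ldots.$$

The Gini mean difference is $\mathrm{GMD}=2(\mathrm{PD}_2-\mathfrak m)$. By (1) and part (c), every convex uncertainty set with a common mean satisfies
$$\mathrm{GMD}\Big(\bigvee\mathcal F\Big)\le2\theta^2\sup_{F\in\mathcal F}\mathrm{GMD}(F).$$
The constant is optimal by Theorem 2(b). For comparison, the mean-variance set has ratio $\sqrt3\,\pi/4\approx1.360$ by Table 1 of MWW. Their rolling-window experiments use $k=2$ and $k=20$, for which (4) holds with constants $1.481$ and $1.413$.

### 5.2 Why a constant from optimal stopping appears

Suppose that independent offers with law $G\in\mathcal D_+\setminus\{\delta_0\}$ arrive at the times of an independent unit-rate Poisson process on $[0,h]$. Let $P_G(h)$ be the expected largest offer. Let $V_G(h)$ be the optimal expected reward of a seller who must accept or reject each offer on arrival. The reward is zero if no offer is taken.

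**Proposition 1.** *Let $g(s)=(1-e^{-hs})/(1-e^{-h})$. On $\mathcal D_+$,*
$$P_G(h)=(1-e^{-h})\,\rho_g^{\rm MA}(\mathcal B(G)),\qquad V_G(h)=(1-e^{-h})\,\rho_g^{\rm WR}(\mathcal B(G)).$$
*Consequently, $\sup_GP_G(h)/V_G(h)$ is the unique solution $\kappa\ge1$ of*
$$\int_{e^{-h}}^1\frac{\mathrm dy}{\kappa-1+y-y\log y}+\frac1h\log\frac{\kappa-1+(1+h)e^{-h}}{\kappa-1+e^{-h}}=1.$$

Thus the Poisson prophet problem is the case of an exponential distortion. Allaart (2007) gave bounds on this ratio that are asymptotically sharp as $h\to0$ and as $h\to\infty$. Proposition 1 gives the best constant at every horizon.

## 6 Coherent risk measures and robust optimization

### 6.1 Universal bounds

We now allow non-convex sets. Let $\bar\kappa(\rho)$ be defined as $\kappa_+(\rho)$, but over all uncertainty sets in $\mathcal D_+$. Clearly $\kappa_+(\rho)\le\bar\kappa(\rho)$.

**Theorem 4.** *Let $\rho$ be coherent, with $K$ and $\phi$ as in Section 2.2.*

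(a) *We have $2-1/K\le\bar\kappa(\rho)\le1+\log K$.*

(b) *If $\phi(p)\ge Kp/(1+(K-1)p)$ for all $p\in[0,1]$, then $\bar\kappa(\rho)=2-1/K$.*

(c) *For each $K\ge1$, the supremum of $\kappa_+(\rho_g)$ over spectral risk measures with $g'(0)=K$ is $1+\log K$.*

The condition in (b) holds for ES. It holds for $\mathrm{PD}_k$ because $(1-p)^{k-1}(1+(k-1)p)\le1$, and it holds with equality for the expectile $\mathrm{ex}_\alpha$, $\alpha\in[1/2,1)$. Expectiles have convex sublevel sets, so taking the convex hull changes neither robust value, and $\kappa_+=\bar\kappa$ for them. Table 1 collects these cases.

**Table 1.** Prices for nonnegative losses

| $\rho$ | $K$ | Convex sets ($\kappa_+$) | All sets ($\bar\kappa$) |
|---|---|---|---|
| $\mathrm{ES}_\alpha$ | $1/(1-\alpha)$ | $1$ | $1+\alpha$ |
| $\mathrm{PD}_2$ | $2$ | $1.2413\ldots$ | $3/2$ |
| $\mathrm{PD}_k$ | $k$ | increases to $1.3414\ldots$ | $2-1/k$ |
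| $\mathrm{ex}_\alpha$ | $\alpha/(1-\alpha)$ | $3-1/\alpha$ | $3-1/\alpha$ |

*Remark 1.* Aggregation in first-order stochastic dominance has infinite price for every coherent $\rho$ on $\mathcal M_1$. On $\mathcal D_+$, all elements of $\operatorname{conv}\{B(2^{-j},1):0\le j\le n\}$ have mean one, so the WR value is at most $K$. The first-order supremum has survival function at least $2^{-j}$ on $[2^{j-1},2^j)$ for $1\le j\le n$. Its mean, and hence its risk, is at least $n/2$.

### 6.2 Robust optimization

Suppose that each action $a\in A$ yields a convex uncertainty set $\mathcal F_a\subseteq\mathcal D$. Convexity holds, for example, when $\mathcal F_a$ consists of the laws of a loss $f(a,\mathbf X)$ and the law of $\mathbf X$ ranges over a convex set.

**Proposition 2.** *Let $\rho$ be coherent with finite price $\kappa$ on $\mathcal D$. If $a^*$ minimizes $\rho^{\rm MA}(\mathcal F_a)$, then*
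$$\rho^{\rm WR}(\mathcal F_{a^*})\le\kappa\inf_{a\in A}\rho^{\rm WR}(\mathcal F_a).$$
*No smaller constant is valid for all such problems, even with two actions.*

## 7 Concluding remarks and discussions

The results have three consequences for the use of model aggregation.

1. For a convex uncertainty set, the robust model bounds the worst-case risk from below as well as from above (Theorem 1).
2. For a spectral risk measure, the largest possible cost of aggregation can be computed before the uncertainty set is chosen (Theorem 2).
3. For nonnegative losses, the cost grows at most logarithmically in $K$ under increasing convex order, and is unbounded under first-order dominance. This supports the preference of MWW for the former order.

Some questions remain. For general coherent risk measures over convex sets, we have upper bounds but no exact formula. We also do not know whether $\kappa_{\mathfrak m}(\mathrm{PD}_k)$ is monotone in $k$.

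## Technical Appendices

Appendices A to D contain the proofs for Sections 3 to 6, in that order.

### A. Proofs for results in Section 3

Define $e(p,s)=s/p$ for $s\le p$. For $s>p$, let $e(p,s)=1$ on $\mathcal D_+$ and $e(p,s)=(1-s)/(1-p)$ on $\mathcal D_{\mathfrak m}$. Then $T_{B(p,t)}(s)=t\,e(p,s)$.

For $F\in\mathcal D$, the function $T_F$ is concave with $T_F(0)=0\le T_F(1)$, and it is increasing if $F\in\mathcal D_+$. Hence $T_F(s)\ge T_F(p)e(p,s)$, which gives
$$B(p,t)\preceq_2F\iff t\le T_F(p),\qquad F\in\mathcal D.\tag{8}$$
Multiplying $t$ by a positive constant multiplies a loss with law $B(p,t)$ by that constant.

**Proof of Theorem 1.** By (8), $G$ dominates every generator of $\mathcal B(G)$, and hence all their mixtures. Any upper bound $H$ satisfies $T_H(p)\ge T_G(p)$ for all $p$. Thus $\bigvee\mathcal B(G)=G$.

Let $H=\sum_iz_iB(p_i,T_G(p_i))\in\mathcal B(G)$ and $c\in(0,1)$. By (1), there are $F_i\in\mathcal F$ with $T_{F_i}(p_i)\ge cT_G(p_i)$. By (8),
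$$\sum_iz_iB(p_i,cT_G(p_i))\preceq_2\sum_iz_iF_i\in\mathcal F.$$
Therefore $c\rho(H)\le\rho^{\rm WR}(\mathcal F)$. Letting $c\uparrow1$ proves the first inequality. The second follows from $\preceq_2$-consistency.

For the equality, note that $p\mapsto B(p,T_G(p))$ is $W_1$-continuous on $(0,1)$, with first absolute moments at most $2\max T_G$. Take measurable maps $\sigma_n:(0,1]\to(0,1]$ with finite range, $\sigma_n(1)=1$ and $\sigma_n(p)\to p$. Let $\lambda_n$ be the image of $\lambda$ under $\sigma_n$. Then $H_{\lambda_n}(G)\in\mathcal B(G)$. By convexity of $W_1$ and bounded convergence, $H_{\lambda_n}(G)\to H_\lambda(G)$ in $W_1$. Hence $\rho(H_\lambda(G))\le\rho^{\rm WR}(\mathcal B(G))$. Finitely supported $\lambda$ give the reverse inequality. ∎

### B. Proofs for results in Section 4

Throughout this appendix, $\rho=\rho_g$. Since $q$ is increasing,
$$L(\tau)\le\tau q(\tau),\qquad R(\tau)\ge\tau+(1-\tau)q(\tau),\qquad\tau\in(0,1).\tag{9}$$
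Thus $(L(\tau),R(\tau)]$ is a neighborhood of $q(\tau)$ in $[0,1]$. In particular, $w(\tau)>0$ whenever $q(\tau)\in S$.

**Lemma EC.1.** *For $G\in\mathcal D$ and every probability measure $\lambda$ on $(0,1]$,*
$$\rho(H_\lambda(G))=\int_0^1T_G(q(\tau))\,w(\tau)\,\mathrm d\tau.$$

*Proof.* Define $x$ on $(0,L(1))$ by $x(L(\tau))=T_G(q(\tau))/q(\tau)$. On $(L(1),1)$, set $x=0$ if $\mathcal D=\mathcal D_+$. If $\mathcal D=\mathcal D_{\mathfrak m}$, then $R$ maps $\{q<1\}$ increasingly and bijectively onto $(L(1),1)$, up to an endpoint. In that case set $x(R(\tau))=-T_G(q(\tau))/(1-q(\tau))$.

Since $T_G$ is concave and nonnegative, $T_G(p)/p$ is decreasing and $T_G(p)/(1-p)$ is increasing. Hence $x$ is decreasing. The substitutions $\mathrm dL=q\,\mathrm d\tau$ and, on $\mathcal D_{\mathfrak m}$, $\mathrm dR=(1-q)\,\mathrm d\tau$ show that $x$ has law $H_\lambda(G)$ under Lebesgue measure. By (2), $\rho(H_\lambda(G))=\int_0^1x(s)\gamma(s)\,\mathrm ds$. The same substitutions turn this integral into the stated one, because $\gamma(R(\tau))=0$ when $\mathcal D=\mathcal D_+$ or $q(\tau)=1$. ∎

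The next lemma is the source of sharpness. Any prescribed mixture weights are the worst case once the vertices are suitably scaled.

**Lemma EC.2.** *For $p_1,\dots,p_n\in(0,1]$ and $v\in\Delta_n$, there is $t\in\Delta_n$ such that $\sum_iv_iB(p_i,t_i)$ maximizes $\rho$ over $\operatorname{conv}\{B(p_i,t_i):1\le i\le n\}$.*

*Proof.* Consider a game in which one player chooses $z\in\Delta_n$ to maximize $\rho(\sum_iz_iB(p_i,t_i))$, and the other chooses $t\in\Delta_n$ to maximize $\sum_it_i(v_i-z_i)$. Each payoff is jointly continuous and is concave in the player's own variable. By Kakutani's fixed point theorem, an equilibrium $(z,t)$ exists.

If $t_i>0$, then $v_i-z_i=\max_j(v_j-z_j)\ge0$. If $t_i=0$, then $B(p_i,t_i)=\delta_0$, which is the least element of $\mathcal D$. Since $\sum_i(v_i-z_i)=0$,
$$\sum_i(v_i-z_i)\,\pi_{B(p_i,t_i)}=\sum_{i:\,t_i>0}(v_i-z_i)\big(\pi_{B(p_i,t_i)}-\pi_{\delta_0}\big)\ge0.$$
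So the mixture with weights $v$ dominates the maximizing mixture with weights $z$, and is a maximizer too. ∎

**Proof of Theorem 2.** (a) We solve a discretized equation and pass to the limit.

*Step 1: finitely many levels.* Partition $(0,1)$ into $n$ intervals of length $1/n$. In each interval of positive $\nu$-mass, move that mass to a point of $S$ in the interval. Keep any mass at $1$ in place. The resulting measures $\nu_n$ converge weakly to $\nu$. Let $p_1<\dots<p_N$ be the atoms of $\nu_n$.

For $z\in\Delta_N$, form $q,L,R,w$ from $\sum_iz_i\delta_{p_i}$ and the *original* measure $\nu$. With $\tau_i=z_1+\dots+z_i$, put
$$U_i(z)=\int_{\tau_{i-1}}^{\tau_i}w\,\mathrm d\tau=\frac{g(L(\tau_i))-g(L(\tau_{i-1}))}{p_i}-\frac{g(R(\tau_i))-g(R(\tau_{i-1}))}{1-p_i},$$
where the last fraction is zero if $p_i=1$. Each $U_i$ is continuous and nonnegative, and vanishes when $z_i=0$.

Let $A_i$ be the closed set of $z$ for which $i$ maximizes $j\mapsto U_j(z)/\nu_n(\{p_j\})$. Every $z$ belongs to some $A_i$ with $z_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $A_i$ have a common point. Denote its functions by $q_n,L_n,R_n,w_n$. For some $c_n\ge0$ and all bounded Borel $f$,
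$$\int_0^1f(q_n)\,w_n\,\mathrm d\tau=c_n\int f\,\mathrm d\nu_n.\tag{10}$$
Taking $f=1$ gives $c_n\le1$.

*Step 2: no mass escapes to the endpoints.* Fix $\eta\in(0,1)$. We claim that, for sufficiently small $\delta\in(0,\eta/2)$ and all $n\ge1/\delta$, the intervals $\{q_n\le\delta\}$ and $\{1-\delta\le q_n<1\}$ both have length less than $\eta$.

If $\nu((0,\eta/2))=0$, the first interval is empty because $q_n$ takes values in $S\setminus\{0\}$. Otherwise, suppose that its length is at least $\eta$. By (9), $L_n\le\delta$ and $R_n\ge\eta/2$ on $(\eta/2,\eta)$. Then (10) gives
$$\tfrac\eta2\,\nu((\delta,\eta/2))\le\nu_n((0,\delta])\le\nu((0,2\delta]),$$
which is false for small $\delta$.

Likewise, the second interval is empty if $\nu((1-\eta/2,1))=0$. Otherwise, suppose that its length is at least $\eta$. On its left half, (9) gives $L_n\le1-\eta/2$ and $R_n\ge1-\delta$. Hence
$$\tfrac\eta2\,\nu((1-\eta/2,1-\delta))\le\nu_n([1-\delta,1))\le\nu([1-2\delta,1)),$$
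which is again false for small $\delta$.

*Step 3: the limit.* By Helly's theorem, along a subsequence $c_n\to c$ and $q_n\to q$ pointwise, where $q$ is increasing with values in $S$. Step 2 shows that $q>0$ on $(0,1)$, and that the Lebesgue measure of $\{q=1,\ q_n<1\}$ tends to zero. Let $\lambda$ be the law of $q$, with functions $L,R,w$. Then $L_n\to L$ and $R_n\to R$.

The function $\gamma$ has at most countably many discontinuities and $L$ is strictly increasing. Hence $\gamma(L_n)\to\gamma(L)$ almost everywhere. On $\mathcal D_+$ we have $R_n=R=1$. On $\mathcal D_{\mathfrak m}$, the function $R$ is strictly increasing on $\{q<1\}$, so $\gamma(R_n)\to\gamma(R)$ almost everywhere there, while $R_n=R=1$ on $\{q=q_n=1\}$. In both cases $w_n\to w$ boundedly in measure.

Passing to the limit in (10) gives $\int f(q)w\,\mathrm d\tau=c\int f\,\mathrm d\nu$ for all $f\in C[0,1]$. Since $w>0$ by (9), we have $c>0$. Thus (5) holds with $\kappa=1/c$.

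(b) Equation (5) says that $\nu$ is the image of $\kappa w\,\mathrm d\tau$ under $q$. Lemma EC.1 and (2) therefore give (6). By Theorem 1, $\rho^{\rm MA}(\mathcal F)\le\kappa\rho^{\rm WR}(\mathcal F)$ for every convex uncertainty set in $\mathcal D$. Taking $\mathcal F=\{\delta_1\}$ shows that $\kappa\ge1$.

To prove optimality, fix $\varepsilon\in(0,1)$. Choose $\delta\in(0,1/2)$ so that $I=[\delta,1-\delta]\cup\{1\}$ has $\lambda(I)\ge1-\varepsilon$, and let $\lambda_I=\lambda(\cdot\mid I)$. By uniform continuity of $e$ on $[\delta,1-\delta]^2$, there is a measurable map $\sigma:I\to I$ with finite range and $\sigma^{-1}(\{1\})=\{1\}$ such that
$$e(p,\sigma(p))\ge1-\varepsilon\quad\text{and}\quad e(\sigma(p),p)\ge1-\varepsilon,\qquad p\in I.$$
Write the image of $\lambda_I$ under $\sigma$ as $\sum_iv_i\delta_{p_i}$ with all $v_i>0$. Take $t$ from Lemma EC.2, and set $\mathcal F=\operatorname{conv}\{B(p_i,t_i)\}_i$ and $G=\bigvee\mathcal F$.

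If $\sigma(p)=p_i$, then $T_G(p)\ge t_i\,e(p_i,p)\ge(1-\varepsilon)t_i$. Hence $T_G(p)e(p,p_i)\ge(1-\varepsilon)^2t_i$, and (8) gives
$$B\big(p_i,(1-\varepsilon)^2t_i\big)\preceq_2B(p,T_G(p)).$$
Mixing with respect to $\lambda_I$ and using Lemma EC.2, we obtain $(1-\varepsilon)^2\rho^{\rm WR}(\mathcal F)\le\rho(H_{\lambda_I}(G))$. As $\rho$ is concave under mixing and nonnegative on $\mathcal D$, we also have $\rho(H_\lambda(G))\ge(1-\varepsilon)\rho(H_{\lambda_I}(G))$. By (6),
$$\rho^{\rm MA}(\mathcal F)\ge(1-\varepsilon)^3\kappa\,\rho^{\rm WR}(\mathcal F).$$

It remains to check that $\rho^{\rm WR}(\mathcal F)>0$. Choose $i$ with $t_i>0$. The value $\rho(B(p_i,t_i))=t_i\int e(p_i,s)\,\nu(\mathrm ds)$ can vanish only if $S=\{1\}$ and $p_i<1$, which is excluded by $\lambda(S)=1$. So the price is $\kappa$.

If $\nu(\{1\})=0$, then (5) and $w>0$ imply $\lambda(\{1\})=0$. All $p_i$ are then below one, and on $\mathcal D_{\mathfrak m}$ all vertices have mean zero.

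(c) Let $\lambda$ balance $\rho$ on $\mathcal D_+$ with constant $\kappa$, and put $\ell(t)=\int_{(0,t]}p\,\lambda(\mathrm dp)\le b$. Integrating $p\mapsto p\mathbf 1_{\{p\le t\}}$ against the two measures in (5) gives
$$M(t)=\kappa\int_{\{q\le t\}}q\,\gamma(L)\,\mathrm d\tau=\kappa\,g(\ell(t)).$$
Thus $\ell=g^{-1}(M/\kappa)$. By Fubini's theorem,
$$\ell(1)+\int_0^1\frac{\ell(t)}{t^2}\,\mathrm dt=\int_{(0,1]}\frac{\mathrm d\ell(t)}t=1,\tag{11}$$
which is (7). The left side of (7) is finite for every $\kappa\ge1$, since $g^{-1}(y)\le y$ and $\int_0^1M(t)t^{-2}\,\mathrm dt\le\nu((0,1])$. It is strictly decreasing in $\kappa$, so the solution is unique.

If $\kappa=1$, then $\lambda$ has mean $\ell(1)=b$ and is concentrated on $(0,b]$. Hence $\lambda=\delta_b$, and (5) gives $\rho=\mathrm{ES}_{1-b}$. The converse is (1). ∎

### C. Proofs for results in Section 5

For any $\kappa\ge1$, the first equality in (11) expresses the left side of (7) as $\int t^{-1}\,\mathrm d\ell(t)$, where $\ell=g^{-1}(M/\kappa)$. We use this form below.

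**Proof of Theorem 3.** (a) Put $c=1/\kappa$ and $r=k/(k-1)$. Then $\ell=1-(1-cM)^{1/k}$ and $M'(t)=k(k-1)t(1-t)^{k-2}$. With $y=(1-t)^{k-1}$,
$$1-M(t)=y\big(1+(k-1)t\big)=y+y\int_y^1z^{r-2}\,\mathrm dz.$$
Equation (7) becomes $J(c,r)=1$, where
$$J(c,r)=\int_0^1c\,\Big(1-c+cy+cy\int_y^1z^{r-2}\,\mathrm dz\Big)^{-1/r}\mathrm dy.$$
For $r\ge1$, this is strictly increasing in $c\in(0,1]$.

For fixed $c$ and $y\in(0,1)$, let $Z$ have density $cy/z^2$ on $(y,1)$ and an atom of mass $1-c+cy$ at $1$. The integrand is $c/(\mathbb E[Z^r])^{1/r}$. Since $Z$ is not constant, Lyapunov's inequality shows that $J(c,r)$ is strictly decreasing in $r$. As $r$ decreases with $k$, the price is strictly increasing in $k$.

Finally, monotone convergence gives
$$J(c,r)\uparrow J(c,1)=\int_0^1\frac{\mathrm dy}{1/c-1+y-y\log y}\qquad\text{as }r\downarrow1.$$
Thus the root of $J(\cdot,r)=1$ exceeds $1/\kappa_{\rm HK}$, and it is eventually below any $c\in(1/\kappa_{\rm HK},1)$. This proves the limit.

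(b) The first inequality holds because $\mathcal D_+\subseteq\mathcal D_{\mathfrak m}$. For the second, let $X$ have law $F\in\mathcal D_{\mathfrak m}$, and let $F^+$ be the law of $X_+$. We show that
$$\mathrm{PD}_k(F^+)\le\tfrac k{k-1}\mathrm{PD}_k(F).\tag{12}$$
Put $s=1-F(0)$. If $s=0$, then $F=\delta_0$ and (12) is trivial. Otherwise, (2) and concavity of $g$ give
$$\mathrm{PD}_k(F^+)\ge\frac{g(s)}s\,\mathbb E[X_+]\ge k(1-s)^{k-1}\mathbb E[X_+].$$
Since $\mathbb E[X_-]\le\mathbb E[X_+]$, we also have
$$\mathrm{PD}_k(F^+)-\mathrm{PD}_k(F)=\int_{-\infty}^0F(x)^k\,\mathrm dx\le(1-s)^{k-1}\mathbb E[X_+].$$
These two bounds prove (12).

For a convex uncertainty set $\mathcal F\subseteq\mathcal D_{\mathfrak m}$, the set $\mathcal F^+=\{F^+:F\in\mathcal F\}$ is a convex uncertainty set in $\mathcal D_+$, and $\bigvee\mathcal F\preceq_2\bigvee\mathcal F^+$. Apply Definition 1 to $\mathcal F^+$ and then use (12).

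(c) We have $J(c,2)=\int_0^1c\,(1-c(1-y)^2)^{-1/2}\,\mathrm dy=\sqrt c\,\arcsin\sqrt c$. This equals one at $\sqrt c=\sin\vartheta=1/\vartheta$, which gives the first constant.

For $\mathrm{PD}_2$, we have $\nu(\mathrm dp)=2\,\mathrm dp$ and $w=2(R-L)$. On $\mathcal D_{\mathfrak m}$, take
$$q(\tau)=\frac12+\frac{\sin(\theta(2\tau-1))}{2\sin\theta}.$$
This function increases strictly from $0$ to $1$, and $(R-L)(0)=\int_0^1q=1/2$. Moreover,
$$q''=2\theta^2(1-2q)=2\theta^2(R-L)',\qquad q'(0)=\theta\cot\theta=\theta^2.$$
Hence $q'=2\theta^2(R-L)$, so $2\theta^2\int_0^\tau w=2q(\tau)$. This is (5) with $\kappa=2\theta^2$, and Theorem 2(b) applies. ∎

**Proof of Proposition 1.** The largest offer exceeds $x\ge0$ with probability $1-e^{-h(1-G(x))}$. By (2), $P_G(h)=(1-e^{-h})\rho_g(G)$.

Let $\lambda$ have quantile function $q$. Consider the rule that, at time $h\tau$, accepts offers in the top fraction $q(\tau)$ of $G$, breaking ties at random. No offer has been accepted before that time with probability $e^{-hL(\tau)}$. By Lemma EC.1, the expected reward is
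$$\int_0^1T_G(q(\tau))\,he^{-hL(\tau)}\,\mathrm d\tau=(1-e^{-h})\rho_g(H_\lambda(G)).$$
This is at most $V_G(h)$, as randomization does not raise the optimal value.

By Karlin (1962), as stated in Allaart (2007, Section 1), it is optimal to accept the first offer exceeding $V_G(u)$, where $u$ is the remaining time. This rule has the above form with the positive increasing function $q(\tau)=1-G(V_G(h-h\tau))$. Theorem 1 now gives the formula for $V_G(h)$, and it shows that $\sup_GP_G(h)/V_G(h)=\kappa_+(\rho_g)$.

For this distortion,
$$\ell(t)=-\frac1h\log\frac{\kappa-1+(1+ht)e^{-ht}}\kappa\quad(t<1),\qquad\ell(1)=-\frac1h\log\frac{\kappa-1+e^{-h}}\kappa.$$
In $\int t^{-1}\,\mathrm d\ell(t)=1$, the substitution $y=e^{-ht}$ gives the stated integral, and the jump at $1$ gives the logarithmic term. ∎

### D. Proofs for results in Section 6

**Proof of Theorem 4.** Let $\mathcal F\subseteq\mathcal D_+$ be an uncertainty set and $G=\bigvee\mathcal F$. Unless $\mathcal F=\{\delta_0\}$, we can scale so that $\rho^{\rm WR}(\mathcal F)=1$. Applying $\rho$ to $B(p,T_F(p))\preceq_2F$ gives
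$$T_F(p)\le p/\phi(p)\le p/g(p),\qquad F\in\mathcal F,\ g\in\mathcal G.\tag{13}$$
Also, if a continuous concave function $\psi$ dominates all $T_F$, $F\in\mathcal F$, then it dominates $T_G$. Indeed, $\min\{T_G,\psi\}=T_H$ for an upper bound $H$ of $\mathcal F$.

(a) Fix $g\in\mathcal G$. The function $f(p)=p/g(p)$ extends to a continuous increasing function on $[0,1]$, with $f(0)=1/g'(0)$ and $f(1)=1$. Its least concave majorant $\psi$ is continuous and increasing, has the same endpoint values, and is affine on each component of $\{\psi>f\}$. By (13) and Fubini's theorem,
$$\rho_g(G)\le\int\psi\,\mathrm d\nu=1+\int_0^1\psi'(s)g'(s)\,\mathrm ds.$$
Almost everywhere on $\{\psi=f\}$, we have $g'(s)\le g(s)/s=1/\psi(s)$. On a component $(s,t)$ of $\{\psi>f\}$, the derivative $\psi'$ is a nonnegative constant, and
$$g(t)-g(s)\le(t-s)\frac{g(t)}t=\frac{t-s}{\psi(t)}\le\int_s^t\frac{\mathrm du}{\psi(u)}.$$
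Therefore $\int_0^1\psi'g'\le\int_0^1\psi'/\psi=\log g'(0)\le\log K$. Taking the supremum over $g$ in (3) proves the upper bound.

For the lower bound, take $\mathcal F=\{\delta_1,B(p,p/\phi(p))\}$ with $p\in(0,1)$. Its WR value is one. Its supremum $G$ satisfies $T_G(p)\ge p/\phi(p)$ and $T_G(1)\ge1$. By concavity of $T_G$,
$$p\,\delta_{1/\phi(p)}+(1-p)\,\delta_v\preceq_2G,\qquad v=\frac{1-p/\phi(p)}{1-p}\in[0,1].$$
Hence $\rho(G)\ge v+(1/\phi(p)-v)\phi(p)=1+v(1-\phi(p))$, which tends to $2-1/K$ as $p\downarrow0$.

(b) By (13) and the assumption, all $T_F$ lie below the affine function $1/K+(1-1/K)p$, and hence so does $T_G$. For every $g\in\mathcal G$, it follows that $\rho_g(G)\le g'(0)/K+1-1/K\le2-1/K$.

(c) The upper bound follows from (a), and the case $K=1$ is trivial. For $K>1$ and $a\in(0,1)$, take $g(s)=\min\{Ks,s^a\}$. Then $g^{-1}(y)\ge y^{1/a}$, and $M(t)=(1-a)t^a$ for $K^{-1/(1-a)}<t<1$. With $\kappa=\kappa_+(\rho_g)$, equation (7) yields
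$$\kappa^{1/a}\ge1+(1-a)^{(1-a)/a}\log K.$$
Letting $a\uparrow1$ completes the proof. ∎

**Proof of Proposition 2.** For each $a\in A$,
$$\rho^{\rm WR}(\mathcal F_{a^*})\le\rho^{\rm MA}(\mathcal F_{a^*})\le\rho^{\rm MA}(\mathcal F_a)\le\kappa\rho^{\rm WR}(\mathcal F_a).$$
Given $0\le\kappa'<\kappa$, choose a convex uncertainty set $\mathcal F_1\subseteq\mathcal D$ and a number $x$ with $\kappa'\rho^{\rm WR}(\mathcal F_1)<x<\rho^{\rm MA}(\mathcal F_1)$. Let $\mathcal F_2=\{\delta_x\}$. The MA approach selects the second action, whose WR value exceeds $\kappa'$ times that of the first. ∎
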